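\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\J}{\mathcal J}
\newcommand{\G}{\mathcal G}

\begin{document}

\begin{abstract}
This paper studies the incremental Lyapunov functions that underlie finite abstractions of stochastic control systems. We consider discrete-time systems whose state map is continuously differentiable, has a bounded Jacobian, and is \emph{confining}, i.e., it shrinks the norm of large states by a fixed factor. Inputs are additive and bounded, and the additive noise has a positive continuous density and all moments. In the first part of the paper, we prove that for such systems \emph{H\"older incremental stability is always exponential}. If an incremental Lyapunov function is $O(\|x-x'\|^b)$ near the diagonal and decreases in mean at an arbitrary nonlinear rate, then every moment of order $p<b$ of the distance between solutions decays exponentially, uniformly over all causal inputs. When $b>1$, as for any $C^2$ function, it suffices that the function does not increase in mean. It can then be replaced by a polynomially weighted function with linear gains. In the second part, we show that sufficiently weak interconnections of such subsystems, drawn from a finite list, are exponentially incrementally stable. They admit finite abstractions whose error per subsystem, in a moment of order $p\le1$ below $b$, is independent of the network size and of the horizon. Four examples show that the noise, the restriction $p<b$, the additivity of inputs, and the H\"older bound cannot be dropped.
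\end{abstract}

\title[H\"older Incremental Stability Is Exponential]{H\"older Incremental Stability Is Exponential for Confining Control Systems with Nondegenerate Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
\emph{Incremental stability} keeps quantization errors from accumulating when a control system is replaced by a finite abstraction \cite{ZMMAL14,LSAZ22}. It is usually certified in one of two ways. Contraction analysis asks for an exponential rate and yields linear gains \cite{PTS09,KH24}. The Lyapunov approach only asks for a function of two states that decreases at some nonlinear rate \cite{Ang02,TRK19}. For deterministic systems the second class is strictly larger, and its extra members can be fragile. The system $x(k+1)=\tanh x(k)$ belongs to it, but its solutions can approach each other as slowly as $k^{-1/2}$, and an arbitrarily weak coupling of two copies creates several equilibria.

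Lavaei, Soudjani, and Zamani \cite{LSZ20} propose a compositional framework for stochastic systems whose distinguishing feature is that it allows nonlinear gains. Their finite abstractions start from an incremental Lyapunov function with an arbitrary $\mathcal K_\infty$ decay rate \cite[Definition 6.4]{LSZ20}, and their principal model class has additive Gaussian noise. This raises a basic question. \emph{Once such noise is present, do nonlinear rates describe any system that linear rates do not?}

Our main contribution is a negative answer for H\"older Lyapunov functions and nondegenerate noise. It holds in every dimension for the systems of Assumption~\ref{as}: a confining $C^1$ map with a bounded Jacobian, bounded additive inputs, and additive noise with a positive continuous density and all moments. Suppose that two solutions starting at distance $s$ ever separate to a given distance with probability $O(s^b)$. We prove that the linearization then decays exponentially in every moment of order $p<b$, whatever causal input is applied (Theorem~\ref{main}). No convergence is assumed for this conclusion. If solutions do converge to each other, uniformly in probability, or if $b>1$, then their distance obeys the same estimate, and there is a polynomially weighted Lyapunov function with linear gains. The range $p<b$ is optimal.

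As a consequence, the fragility described above disappears. Every finite list of such subsystems has a positive coupling threshold below which all networks built from the list, of any size, are exponentially incrementally stable and have accurate finite abstractions (Theorem~\ref{net}). No small-gain condition on the original nonlinear gains has to be checked. For $C^2$ Lyapunov functions the threshold is a bound on the row sums of the coupling constants, so fully interconnected networks are included. Our proofs give no explicit value for the rate or the threshold.

The proof has three steps. First, the Jacobians are put in a common block-triangular form with irreducible diagonal blocks. If a controller could amplify the $p$-th moment of one block without bound, the noise would let it repeat this from every direction at a fixed cost, contradicting the H\"older estimate. Second, Hadamard's global inverse theorem shows that each block has products of arbitrarily small norm. Third, no controller can keep the noise from producing these products.

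{\bf Related literature.} For linear stochastic systems, the passage from asymptotic stability in probability to exponential decay of small moments is classical \cite{Kha12}. The closest nonlinear results that we know are those of Baxendale and Stroock \cite{BS88,Bax91}. For uncontrolled diffusions on compact manifolds, they relate separation probabilities to moment Lyapunov exponents under hypoellipticity conditions on the \emph{linearized} and two-point motions. Here only the state is nondegenerate. The additive noise does not enter the linearized equation, the Jacobians may be singular or reducible, and a controller may steer the state towards places where contraction fails.

Malicet \cite{Mal17} obtains exponential contraction for random circle homeomorphisms with no common invariant measure, by a one-dimensional argument. The works \cite{FGS17,BM24} derive synchronization or contraction on average from a negative Lyapunov exponent, which is part of our conclusion. Newman \cite{New18} characterizes stable synchronization and points out the difficulty of the case of a zero exponent. Scheutzow and Vorkastner \cite{SV17} show that synchronization alone does not force a negative exponent. Contraction induced by common noise in continuous time is studied in \cite{KLS26}.

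Several ingredients are borrowed. Our use of irreducibility follows the theory of the joint spectral radius \cite{Bar88,Wir02}. Matrix semigroups bounded away from zero and infinity are studied in \cite{PV17}. The weighted passage from local to global contraction is in the spirit of \cite{HMS11}. Finally, when transition densities are Lipschitz, finite abstractions exist without any stability assumption \cite{SAM15}, with error bounds that grow with the horizon and the network size.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Preliminaries}
We rely on three standard facts.
\begin{itemize}
\item \emph{Maximal inequality.} A nonnegative supermartingale $Y$ satisfies $\PP\{\sup_kY(k)\ge s\}\le\E Y(0)/s$.
\item \emph{Hadamard's theorem} \cite{Pla74}. Let $F$ be a $C^1$ map of a finite-dimensional normed space to itself, with $DF$ invertible and $\|DF^{-1}\|\le C$ everywhere. Then $F$ is a diffeomorphism, and hence $\|F(h)-F(0)\|\ge\|h\|/C$.
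\item \emph{Dynamic programming} \cite{BeS96}. If the input set is compact and the functions maximized in a finite-horizon Bellman recursion are continuous, then a Borel feedback attains the value of the recursion.
\end{itemize}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes a fixed norm on $\R^n$ and the norms that it induces on subspaces, quotients, and linear maps. We write $\mathcal K_\infty$ for the continuous increasing bijections of $[0,\infty)$ and $\one_K$ for the indicator of a set $K$. The letter $C$ denotes a finite constant that may change from line to line.

\subsection{Discrete-Time Stochastic Control Systems}
We consider
\begin{equation}\label{sys}
\Sigma:\quad x(k+1)=g(x(k),\zeta(k))+\nu(k)+\varsigma(k),\qquad x(k)\in\R^n,\ \nu(k)\in U.
\end{equation}
Input matrices are absorbed in $U$. The variable $\zeta$ models multiplicative noise or random switching, and it may be absent.

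\begin{assumption}\label{as}
The set $U\subset\R^n$ is nonempty and compact, and the following hold.
\begin{enumerate}
\item[(a)] The sequences $\zeta$ and $\varsigma$ are i.i.d.\ and independent of each other. The law of $\zeta(k)$ has full support in a compact metric space $Z$. The vector $\varsigma(k)$ has a positive continuous density $f$ on $\R^n$ and finite moments of all orders.
\item[(b)] The map $g$ and its Jacobian $J=\partial g/\partial x$ are continuous on $\R^n\times Z$, and $\|J\|\le L$ for some $L\ge1$.
\item[(c)] The map $g$ is \emph{confining}: $\|g(x,\zeta)\|\le a\|x\|+c$ for some $0<a<1$ and $c\ge0$.
\end{enumerate}
\end{assumption}

Condition (c) concerns single solutions only. For instance, it holds for every bounded map, including chaotic and multistable ones.

A \emph{strategy} prescribes each $\nu(k)\in U$ as a Borel function of $(\zeta(j),\varsigma(j))_{j<k}$. Once initial states are fixed, every history-dependent Borel feedback is a strategy. Throughout, $x$ and $x'$ are solutions with deterministic initial states, the same noise, and the same input process. We put
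\[
e(k)=x'(k)-x(k),\qquad \J(k)=J(x(k-1),\zeta(k-1))\cdots J(x(0),\zeta(0)).
\]

\section{Incremental Stability and Lyapunov Functions}
In this section, we define two properties of pairs of solutions and derive them from Lyapunov functions.

\begin{definition}
Let $b>0$. The system $\Sigma$ is \emph{$b$-stable} (H\"older incrementally stable with exponent $b$) if for all $\rho,R>0$ there is $C$ such that
\begin{equation}\label{hold}
\PP\Big\{\sup_{k\ge0}\|e(k)\|\ge\rho\Big\}\le C\|e(0)\|^b
\end{equation}
for all strategies, whenever $\|x(0)\|\le R$. It is \emph{attractive} if, for all $\rho,R>0$, one has $\PP\{\|e(k)\|\ge\rho\}\to0$ as $k\to\infty$, uniformly over strategies and over $\|x(0)\|,\|x'(0)\|\le R$.
\end{definition}

Neither property involves a rate in time.

\begin{proposition}\label{lyap}
Let $V$ be a Borel function on $\R^n\times\R^n$ that is bounded on bounded sets. Suppose that $V(x,x')\ge\alpha(\|x-x'\|)$ for some $\alpha\in\mathcal K_\infty$, and that for all $x,x'$ and all $\nu\in U$,
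\begin{equation}\label{dec}
\E\,V\big(g(x,\zeta)+\nu+\varsigma,\ g(x',\zeta)+\nu+\varsigma\big)\le V(x,x')-\bar\kappa(V(x,x')),
\end{equation}
where $\bar\kappa\in\mathcal K_\infty\cup\{0\}$. If
\begin{equation}\label{diag}
V(x,x')=O(\|x-x'\|^b)\quad\text{on every bounded set},
\end{equation}
then $\Sigma$ is $b$-stable. If $\bar\kappa\ne0$, then $\Sigma$ is attractive.
\end{proposition}

Proposition~\ref{lyap} is proved in the Appendix.

\begin{remark}
Inequality \eqref{dec} is the case of equal inputs in \cite[Definition 6.4]{LSZ20}. Suppose that $V$ vanishes on the diagonal, as it does there. Then \eqref{diag} holds with $b=1$ if $V$ is locally Lipschitz. It holds with $b=2$ if $V$ is $C^2$, because $V$ is minimal on the diagonal.
\end{remark}

\section{Exponential Contraction and Linear Gains}
We now state the main result.

\begin{theorem}\label{main}
Let $\Sigma$ satisfy Assumption~\ref{as} and be $b$-stable. Fix $r\ge1$ with $a^rL^b<1$, and put $\Phi(x)=(1+\|x\|)^r$. For every $p\in(0,b)$ there are $C<\infty$ and $\theta,\kappa\in(0,1)$ with the following properties.
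\begin{enumerate}
\item[(i)] For all strategies, initial states, and $k\ge0$,
\begin{equation}\label{lin}
\E\big[\Phi(x(k))\|\J(k)\|^p\big]\le C\theta^k\Phi(x(0)).
\end{equation}
\item[(ii)] If $b>1$, then $\Sigma$ is attractive.
\item[(iii)] If $\Sigma$ is attractive, then for all strategies, initial states, and $k\ge0$,
\begin{equation}\label{exp}
\E\big[\Phi(x(k))\|e(k)\|^p\big]\le C\theta^k\Phi(x(0))\|e(0)\|^p.
\end{equation}
\item[(iv)] If $\Sigma$ is attractive, there is a continuous function $S$ such that, for all $x,x',\nu'\in\R^n$ and $\nu\in U$,
\begin{gather}
\Phi(x)\|x-x'\|^p\le S(x,x')\le C\Phi(x)\|x-x'\|^p,\label{S1}\\
\E\,S\big(g(x,\zeta)+\nu+\varsigma,\ g(x',\zeta)+\nu'+\varsigma\big)\le\kappa S(x,x')+C\Phi(x)\|\nu-\nu'\|^p.\label{S2}
\end{gather}
When $p\le1$, it also satisfies
\begin{equation}\label{S3}
S(x,x'+d)\le S(x,x')+C\Phi(x)\|d\|^p,\qquad d\in\R^n.
\end{equation}
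\end{enumerate}
\end{theorem}

Theorem~\ref{main} is proved in the Appendix. Together with Proposition~\ref{lyap}, it answers the question of the Introduction.

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, and let $V$ be as in Proposition~\ref{lyap} and satisfy \eqref{diag}. If $\bar\kappa\ne0$ or $b>1$, then \eqref{lin}--\eqref{S2} hold for every $p\in(0,b)$, whatever the functions $\alpha$ and $\bar\kappa$ are.
\end{corollary}

\begin{remark}
The theorem has a converse. By Markov's inequality and summation over $k$, the estimate \eqref{exp} makes $\Sigma$ attractive and $p$-stable. Hence, for an attractive system, the supremum of the H\"older exponents in \eqref{hold} equals the supremum of the orders $p$ for which \eqref{exp} holds with some polynomial weight. Also, \eqref{lin} and the Borel--Cantelli lemma give $\limsup_kk^{-1}\log\|\J(k)\|\le p^{-1}\log\theta<0$ almost surely. Thus $b$-stability alone makes the top Lyapunov exponent negative, uniformly over strategies.
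\end{remark}

\subsection{Systems with a Slope-Restricted Nonlinearity}
Consider the class treated in \cite{LSZ20},
\[
x(k+1)=Ax(k)+E\varphi(Fx(k))+B\nu(k)+Dw(k)+R\varsigma(k),
\]
with standard Gaussian $\varsigma$. For this class, a matrix inequality with no stability margin is enough.

\begin{corollary}
Suppose that $A$ is Schur stable, $R$ is invertible, $\nu$ and $w$ range over compact sets, and $\varphi:\R\to\R$ is bounded and $C^1$ with $s_1\le\varphi'\le s_2$. If some $P\succ0$ satisfies
\[
(A+sEF)^TP(A+sEF)\preceq P,\qquad s\in\{s_1,s_2\},
\]
then for every $p>0$ the estimates \eqref{lin}--\eqref{S2} hold with a suitable $r$ and with $B\nu+Dw$ as the input.
\end{corollary}

Indeed, Assumption~\ref{as} holds in a norm with $\|A\|<1$. By convexity, $e^TPe$ never increases along pairs of solutions, so the system is $b$-stable for every $b$.

\section{Compositional Finite Abstractions for Interconnected Systems}
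Let $\mathcal T$ be a finite list of systems that satisfy Assumption~\ref{as} and are $b$-stable and attractive. Each has its own dimension and norm. An \emph{interconnection} of $N$ subsystems from $\mathcal T$, with repetitions allowed, is a system
\begin{equation}\label{netw}
x_i(k+1)=g_i(x_i(k),\zeta_i(k))+\nu_i(k)+w_i(x(k))+\varsigma_i(k),\qquad i=1,\dots,N,
\end{equation}
whose internal inputs satisfy
\[
w_i(0)=0,\qquad\|w_i(x)-w_i(x')\|\le\sum_j\gamma_{ij}\|x_j-x_j'\|.
\]
The inputs $\nu_i(k)\in U_i$ may depend on the whole past of the network and of its abstraction. The noises at time $k$ are independent of this past.

For $\delta\in(0,1]$, let $\Pi_i$ be a Borel map with finite range such that $\|\Pi_i(y)-y\|\le\delta$ if $\|y\|\le1/\delta$, and $\Pi_i(y)=0$ otherwise. In dimension $n_i$, a range of $O(\delta^{-2n_i})$ points suffices. As in \cite{LSZ20}, the abstraction is driven by the concrete noise:
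\begin{equation}\label{abs}
\hat x_i(k+1)=\Pi_i\big(g_i(\hat x_i(k),\zeta_i(k))+\nu_i(k)+w_i(\hat x(k))+\varsigma_i(k)\big).
\end{equation}
It is a finite Markov decision process once the inputs are restricted to finite sets. For $\delta=0$ we let $\Pi_i$ be the identity, so that $\hat x$ is a second solution of \eqref{netw}.

\begin{theorem}\label{net}
Let $0<p\le1$ and $p<b$. There are $\gamma_*>0$ and $\theta\in(0,1)$, depending only on $\mathcal T$ and $p$, with the following property. For every $N$, every interconnection with
\begin{equation}\label{weak}
\max_i\sum_j\gamma_{ij}^{\,p}\le\gamma_*,
\end{equation}
every $\delta\in[0,1]$, and all initial states with $\|x_j(0)\|,\|\hat x_j(0)\|\le R$ for all $j$, one has
\begin{equation}\label{neterr}
\E\|x_i(k)-\hat x_i(k)\|^p\le C_R\Big(\theta^k\max_j\|x_j(0)-\hat x_j(0)\|^p+\delta^p\Big)
\end{equation}
for all $i$ and $k$. The constant $C_R$ depends only on $\mathcal T$, $p$, and $R$.
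\end{theorem}

Theorem~\ref{net} is proved in the Appendix. If $b>1$, one can take $p=1$. Then \eqref{weak} allows complete graphs with weights of order $1/N$.

\begin{remark}
If the initial errors are at most $\delta$, a union bound gives
\[
\PP\Big\{\max_{i}\max_{0\le k\le T_d}\|x_i(k)-\hat x_i(k)\|\ge\varepsilon\Big\}\le2C_RN(T_d+1)(\delta/\varepsilon)^p.
\]
We do not claim that this last bound is independent of $N$. The proofs of the size-independent bounds in \cite[Theorems 5.3 and 6.2]{LSZ20} estimate the expectation of a maximum by the maximum of the expectations, which is not valid in general. For example, $N$ independent variables, each equal to $N$ with probability $1/N$ and to zero otherwise, have unit means and an expected maximum above $N/2$. Those theorems are not used here.
\end{remark}

\section{Case Studies}
Four scalar systems show the role of the hypotheses.

\subsection{The Noise Is Needed}
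Let $g(x)=\tanh x$ and $U=\{0\}$. Since $|g(x+e)-g(x)|\le2\tanh(|e|/2)$, the function $V=e^2$ satisfies \eqref{dec} with some $\bar\kappa\in\mathcal K_\infty$, with or without noise. Without noise, the solutions from $0$ and $1$ are at a distance of order $k^{-1/2}$. Moreover, two copies coupled by $w_1=\gamma x_2$ and $w_2=\gamma x_1$ have a nonzero equilibrium besides the origin for every $\gamma\in(0,1)$. So both theorems fail. With Gaussian noise of any positive variance, both apply.

\subsection{The Range $p<b$ Is Optimal}
Let $g(x)=\sqrt2\sin x$ and $U=\{0\}$. Let $\varsigma$ be the sum of a standard Gaussian and an independent uniform variable on $[0,2\pi]$. For $k\ge1$, the phase $x(k)\bmod2\pi$ is uniform given the earlier states, and these determine $e(k)$. The corresponding conditional mean of $e(k+1)^2$ is $4\sin^2(e(k)/2)\le e(k)^2$. Since $e(1)^2\le2e(0)^2$, the system is $2$-stable. However, $\E\,\J(k)^2=2$ for all $k\ge1$ when $x(0)=0$. Thus \eqref{lin} fails for $p=2$, and letting $e(0)\to0$ shows that \eqref{exp} fails too.

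\subsection{General Input Dependence Cannot Be Allowed}
Consider $x(k+1)=\sin(x(k)-\nu(k))+\varsigma(k)$ with $U=[0,2\pi]$ and Gaussian noise. Again $V=e^2$ decreases at a $\mathcal K_\infty$ rate for every input. The feedback $\nu=x\bmod2\pi$ gives $e(k+1)=\sin e(k)$, which decays like $k^{-1/2}$ from $e(0)=1$.

\subsection{The H\"older Bound Is Needed}
We use rare but very strong contractions, an idea from \cite[Example 2]{SV17}. Let $U=\{0\}$, let $\varsigma$ be standard Gaussian, and let $Z=\{0,1,\dots,\infty\}$ be the compactified integers, with $\PP\{\zeta=j\}$ proportional to $(j+1)^{-3/2}$. For $A\ge1$, put
\[
g(x,0)=A\sin x,\qquad g(x,j)=j^{-1}\exp(-j)\sin(\exp(j)x),\qquad g(x,\infty)=0.
\]
Assumption~\ref{as} holds. The density of $m(z+\varsigma)\bmod\pi$ is bounded uniformly in $m\ge1$ and $z\in\R$, so $\E\log|\cos(m(z+\varsigma))|\ge-C$. Hence $\E\log|\J(k)|\ge0$ for large $A$ and $x(0)=0$. By Jensen's inequality, $\E|\J(k)|^p\ge1$ for all $p>0$, so \eqref{lin} and \eqref{exp} fail.

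Now take $T$ large and put $t_0=\log(T/2A)$. For $|e|\le2A$, let $V=1/t$ with $t=\log(T/|e|)$. For $|e|>2A$, let $V=1/t_0+|e|-2A$. The next difference has size at most $\min\{A|e|,2A\}$, and at most $2\exp(-j)$ when $\zeta=j\ge1$. Also $\PP\{\zeta\ge2t\}\ge c't^{-1/2}$ for $t\ge1$ and some $c'>0$. For $0<|e|\le2A$, the next value of $V$ therefore has mean at most
\[
\frac1{t-\log A}-\frac{c'}{\sqrt t}\cdot\frac1{2t}\le V-\frac{c'}4V^{3/2},
\]
provided that $T$ is large enough. For $|e|>2A$, this mean is at most $t_0^{-1}-\frac{c'}4t_0^{-3/2}$. Thus $V$ is a $\mathcal K_\infty$ function of $|e|$ that satisfies \eqref{dec} with $\bar\kappa\in\mathcal K_\infty$. Only \eqref{diag} is missing.

\section{Discussion}
We showed that, under Assumption~\ref{as}, a H\"older incremental Lyapunov function with any nonlinear decay rate implies exponential contraction and can be replaced by a weighted function with linear gains. We then derived a size-independent coupling threshold and finite abstractions for networks of such systems. The rate and the threshold depend on the noise, and computing them is a separate problem. We have not treated degenerate or bounded noise. The last case study has unbounded second derivatives, and we do not know whether \eqref{diag} can be removed when these are bounded.

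\begin{thebibliography}{ZMMAL14}
\bibitem[Ang02]{Ang02} D. Angeli. A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control}, 47, 2002.
\bibitem[Bar88]{Bar88} N. E. Barabanov. Lyapunov indicator of discrete inclusions I--III. \emph{Autom. Remote Control}, 49, 1988.
\bibitem[Bax91]{Bax91} P. H. Baxendale. Statistical equilibrium and two-point motion for a stochastic flow of diffeomorphisms. In \emph{Spatial Stochastic Processes}. Birkh\"auser, 1991.
\bibitem[BeS96]{BeS96} D. P. Bertsekas and S. E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Athena Scientific, 1996.
\bibitem[BM24]{BM24} P. G. Barrientos and D. Malicet. Mostly contracting random maps. arXiv:2412.03729.
\bibitem[BS88]{BS88} P. H. Baxendale and D. W. Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields}, 80, 1988.
\bibitem[FGS17]{FGS17} F. Flandoli, B. Gess, and M. Scheutzow. Synchronization by noise. \emph{Probab. Theory Related Fields}, 168, 2017.
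\bibitem[HMS11]{HMS11} M. Hairer, J. C. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields}, 149, 2011.
\bibitem[KH24]{KH24} Y. Kawano and Y. Hosoe. Contraction analysis of discrete-time stochastic systems. \emph{IEEE Trans. Automat. Control}, 69, 2024.
\bibitem[Kha12]{Kha12} R. Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, second edition, 2012.
\bibitem[KLS26]{KLS26} S. Koo, J. G. Lee, and H. Shim. Continuous-time stochastic contraction induced by common white noise. arXiv:2611.20256.
\bibitem[LSAZ22]{LSAZ22} A. Lavaei, S. Soudjani, A. Abate, and M. Zamani. Automated verification and synthesis of stochastic hybrid systems: A survey. \emph{Automatica}, 146, 2022.
\bibitem[LSZ20]{LSZ20} A. Lavaei, S. Soudjani, and M. Zamani. Compositional (in)finite abstractions for large-scale interconnected stochastic systems. \emph{IEEE Trans. Automat. Control}, 65, 2020. Numbering as in arXiv:1808.00893.
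\bibitem[Mal17]{Mal17} D. Malicet. Random walks on $\mathrm{Homeo}(S^1)$. \emph{Comm. Math. Phys.}, 356, 2017.
\bibitem[New18]{New18} J. Newman. Necessary and sufficient conditions for stable synchronization in random dynamical systems. \emph{Ergodic Theory Dynam. Systems}, 38, 2018. arXiv:1408.5599.
\bibitem[Pla74]{Pla74} R. Plastock. Homeomorphisms between Banach spaces. \emph{Trans. Amer. Math. Soc.}, 200, 1974.
\bibitem[PTS09]{PTS09} Q.-C. Pham, N. Tabareau, and J.-J. Slotine. A contraction theory approach to stochastic incremental stability. \emph{IEEE Trans. Automat. Control}, 54, 2009.
\bibitem[PV17]{PV17} V. Yu. Protasov and A. S. Voynov. Matrix semigroups with constant spectral radius. \emph{Linear Algebra Appl.}, 513, 2017.
\bibitem[SAM15]{SAM15} S. Soudjani, A. Abate, and R. Majumdar. Dynamic Bayesian networks as formal abstractions of structured stochastic processes. In \emph{CONCUR}, 2015.
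\bibitem[SV17]{SV17} M. Scheutzow and I. Vorkastner. Synchronization, Lyapunov exponents and stable manifolds for random dynamical systems. arXiv:1701.06853.
\bibitem[TRK19]{TRK19} D. N. Tran, B. S. R\"uffer, and C. M. Kellett. Convergence properties for discrete-time nonlinear systems. \emph{IEEE Trans. Automat. Control}, 64, 2019.
\bibitem[Wir02]{Wir02} F. Wirth. The generalized spectral radius and extremal norms. \emph{Linear Algebra Appl.}, 342, 2002.
\bibitem[ZMMAL14]{ZMMAL14} M. Zamani, P. Mohajerin Esfahani, R. Majumdar, A. Abate, and J. Lygeros. Symbolic control of stochastic systems via approximately bisimilar finite abstractions. \emph{IEEE Trans. Automat. Control}, 59, 2014.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{lyap}]
Under any strategy, $Y(k)=V(x(k),x'(k))$ is a nonnegative supermartingale. So the left side of \eqref{hold} is at most $Y(0)/\alpha(\rho)$. With \eqref{diag}, this gives \eqref{hold} for $\|e(0)\|\le1$, and the other case is trivial.

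If $\bar\kappa\ne0$, fix $s>0$ and let $\tau$ be the first time at which $Y\le s$. Summing \eqref{dec} gives $\bar\kappa(s)\E[\tau\wedge k]\le Y(0)$. The maximal inequality after time $\tau$ then yields
\[
\PP\{\|e(k)\|\ge\rho\}\le\frac{Y(0)}{k\bar\kappa(s)}+\frac s{\alpha(\rho)}.
\]
Let $k\to\infty$ and then $s\to0$.
\end{proof}

\subsection*{Preparations for Theorem~\ref{main}}
We work under the hypotheses of that theorem.

\emph{Launched solutions.} Put $z(k)=x(k)-\varsigma(k-1)$, the state just before the noise is added. A solution \emph{launched from} $z\in\R^n$ has $z(0)=z$ and $x(0)=z+\varsigma(-1)$. Here $\varsigma(-1)$ is an extra independent copy of the noise, on which the strategy may also depend. We write $\E_z$ for the corresponding expectation.

We call $(x(k),\zeta(k))$ the \emph{letter} at time $k$. Let $\G_k$ be generated by the letters at times $0,\dots,k-1$, or equivalently by $(\varsigma(j-1),\zeta(j))_{0\le j<k}$. Then $z(k)$, $e(k)$, and $\J(k)$ are $\G_k$-measurable. Given $\G_k$, the state $x(k)$ has density $f(\cdot-z(k))$, and $\zeta(k)$ is independent of it. Stopping times refer to $(\G_k)$. Conditionally on $\G_\tau$, the future is a solution launched from $z(\tau)$ under some strategy.

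\emph{Drift.} Let $c_1=c+\max_{\nu\in U}\|\nu\|$ and fix $\lambda\in(a^r,L^{-b})$. Under every strategy,
\begin{equation}\label{path}
\|z(k+1)\|\le a\|z(k)\|+c_1+\|\varsigma(k-1)\|,\qquad\|x(k+1)\|\le a\|x(k)\|+c_1+\|\varsigma(k)\|.
\end{equation}
As $s\to\infty$, the ratio $\E(1+as+c_1+\|\varsigma\|)^r/(1+s)^r$ tends to $a^r$. So there is a closed ball $K$ about the origin, of radius at least $1+c_1$, such that
\begin{equation}\label{drift}
\E[\Phi(z(k+1))\mid\G_k]\le\lambda\Phi(z(k))+C\one_K(z(k)).
\end{equation}
The same inequality holds for $x$, conditionally on the noise before time $k$. Let $\sigma_K=\min\{k\ge0:z(k)\in K\}$. The process $\lambda^{-k}\Phi(z(k))$ stopped at $\sigma_K$ is a supermartingale, and therefore
\begin{equation}\label{hit}
\E_z\lambda^{-\sigma_K}\le\Phi(z).
\end{equation}

The first lemma turns contraction at a state-dependent horizon into an exponential rate.

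\begin{lemma}\label{restart}
Let $D$ be a nonnegative function of the state of a controlled Markov process, with $\E D(1)\le CD(0)$ for all initial states and strategies. Suppose there are $m\ge1$ and $\theta_0\in(0,1)$ such that every initial state has a horizon $\ell\in\{1,\dots,m\}$ with $\E D(\ell)\le\theta_0D(0)$ for all strategies. Then $\E D(k)\le C'\theta_0^{k/m}D(0)$ for a constant $C'$.
\end{lemma}

\begin{proof}
Let $u_k$ be the least constant such that $\E D(k)\le u_kD(0)$ always holds. It is finite. Conditioning at time $\ell$ gives $u_k\le\theta_0\max_{1\le\ell\le m}u_{k-\ell}$ for $k\ge m$, and the claim follows by induction.
\end{proof}

\emph{Blocks.} Choose a maximal chain $\{0\}=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_{n'}=\R^n$ of subspaces invariant under all the matrices $J(x,\zeta)$. Fix one quotient $Q=X_j/X_{j-1}$, with quotient map $\pi:X_j\to Q$. Let $G(x,\zeta)$ be the operator induced by $J(x,\zeta)$ on $Q$. Then $\|G\|\le L$, and by maximality these operators have no common invariant subspace other than $\{0\}$ and $Q$. Put
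\[
M(k)=G(x(k-1),\zeta(k-1))\cdots G(x(0),\zeta(0)),\qquad M(0)=I.
\]
Inputs and additive noise cancel in the difference of two solutions. Hence, if $e(0)\in X_j$, then $e(k)\in X_j$ for all $k$, and $\eta=\pi e$ satisfies
\begin{equation}\label{eta}
\eta(k+1)=\Big(\int_0^1G(x(k)+te(k),\zeta(k))\,dt\Big)\eta(k),\qquad\|\eta(k)\|\le\|e(k)\|.
\end{equation}

\emph{Words.} A \emph{word} is a product $W=G(y_\ell,\zeta_\ell)\cdots G(y_1,\zeta_1)$ with $\ell\ge0$, taken together with its letters $(y_i,\zeta_i)$. It is \emph{closing} if $\ell\ge1$ and $y_\ell=0$. Given $W$ and $\varepsilon>0$, choose balls of radius at most one about its letters, so small that every product with letters in these balls is within $\varepsilon$ of $W$. We say that $W$ is \emph{$\varepsilon$-realized} if the next $\ell$ letters of the solution fall in these balls, in order. Fix also some $\zeta_0\in Z$.

\begin{lemma}\label{words}
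\begin{enumerate}
\item[(a)] From any $z\in K$ and under any strategy, $W$ is $\varepsilon$-realized with probability at least some $\beta(W,\varepsilon)>0$. On this event, $z(\ell)$ lies in a bounded set that depends only on $W$. It lies in $K$ if $W$ is closing.
\item[(b)] There are words $W_1,\dots,W_s$ and $c_2>0$ such that $\max_i\|AW_iv\|\ge c_2\|A\|\|v\|$ for all operators $A$ on $Q$ and all $v\in Q$. The same holds with an operator in place of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) While the letters fall in the prescribed balls, $z(k)$ stays in a fixed bounded set. Since $f$ is positive and continuous and $\zeta$ has full support, each next ball is hit with conditional probability bounded below. If $\|x(\ell-1)\|\le1$, then $\|z(\ell)\|\le1+c_1$.

(b) For $v\ne0$, the span of the vectors $Wv$ over all words is invariant and contains $v$, so it equals $Q$. Thus every pair $(A,v)$ of unit norms has a word with $AWv\ne0$. Compactness gives the finite list and $c_2$. For an operator, apply this to the image of a unit vector at which its norm is attained.
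\end{proof}

The next lemma is the only place where $b$-stability is used.

\begin{lemma}\label{bounded}
Let $0<p<b$, and let
\[
\Gamma_T=\sup\E_z\big[\|M(\tau)\|^p\one_K(z(\tau))\big],
\]
where the supremum is over $z\in K$, strategies, and stopping times $\tau\le T$. Then $\Gamma:=\sup_T\Gamma_T<\infty$.
\end{lemma}

\begin{proof}
The numbers $\Gamma_T$ are finite and nondecreasing. Conditioning at $\sigma_K$ and using \eqref{hit} with $L^p\le\lambda^{-1}$, we get
\begin{equation}\label{far}
\E_z\big[\|M(\tau)\|^p\one_K(z(\tau))\big]\le\Phi(z)\Gamma_T\qquad\text{for all }z\in\R^n,\ \tau\le T.
\end{equation}
Suppose that $\Gamma_T\to\infty$.

\emph{Step 1: an amplifying plan that can be copied.} Take $T$ with $\Gamma_T>2$. Choose $z_*\in K$, a strategy, and $\tau\le T$ with value at least $\Gamma_T/2$. Since $\G_0$ is trivial and $\tau=0$ has value one, we have $\tau\ge1$. By \eqref{far} applied at time one, the conditional value given $x(0)=y$ is at most $C\Phi(y)\Gamma_T$. Choose $R_0$, independently of $T$, so that
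\[
\sup_{z\in K}\E\big[C\Phi(z+\varsigma);\ \|z+\varsigma\|>R_0\big]\le\tfrac14.
\]
With $\Omega=\{z(\tau)\in K,\ \|x(0)\|\le R_0\}$, we obtain $\E_{z_*}[\|M(\tau)\|^p;\Omega]\ge\Gamma_T/4$. By Lemma~\ref{words}(b), each unit vector $v\in Q$ has a least index $i=i(v)$, a Borel function of $v$, such that
\begin{equation}\label{plan}
\E_{z_*}\big[\|M(\tau)\|^p;\ \Omega,\ \|M(\tau)W_iv\|\ge c_2\|M(\tau)\|\big]\ge\frac{\Gamma_T}{4s}.
\end{equation}
Write the chosen strategy and $\tau$ as functions of the letters, and call these functions the \emph{plan}. As $\tau\ge1$, the integrand in \eqref{plan} is a function of the letters alone. If the plan is launched from another point $z'$, the law of the letters changes only by the density factor $f(x(0)-z')/f(x(0)-z_*)$. For $z'$ in a fixed bounded set, this factor is bounded below on $\Omega$ by a positive constant independent of $T$.

\emph{Step 2: amplification from every direction.} Given $z\in K$ and a unit vector $v$, define a \emph{round} as follows. Apply a fixed input for as many steps as $W_{i(v)}$ has letters. If this word has not been $(c_2/2)$-realized, end the round. Otherwise run the plan until it stops. The length $\tau'$ of the round is at most a constant $T'$.

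If the word is realized and the event in \eqref{plan} occurs during the plan, then $\|M(\tau')v\|$ is at least $c_2/2$ times the norm of the product accumulated during the plan. Lemma~\ref{words}(a) and Step~1 therefore give
\[
\E_z\big[\|M(\tau')v\|^p;\ \text{the word is realized},\ z(\tau')\in K\big]\ge c_3\Gamma_T,
\]
with $c_3>0$ independent of $T$, $z$, and $v$. Fix $T$ with $c_3\Gamma_T\ge4$. Call the round \emph{successful} if the event in the last display occurs and $\|x(k)\|\le R_1$ for all $k<\tau'$. The integrand is at most $L^{pT'}$. So by \eqref{path} we can choose $R_1$ such that, for all $z\in K$ and unit $v$,
\begin{equation}\label{three}
\E_z\big[\|M(\tau')v\|^p;\ \text{success}\big]\ge3.
\end{equation}

\emph{Step 3: passage to the nonlinear system.} By \eqref{eta} and the uniform continuity of $G$ on compact sets, there is $\rho\in(0,1]$ with the following property. In a successful round during which $\|e\|<\rho$,
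\begin{equation}\label{approx}
\|\eta(\tau')\|^p\ge\|M(\tau')\eta(0)\|^p-\|\eta(0)\|^p.
\end{equation}
Fix $u\in X_j\setminus X_{j-1}$. Launch the system from $z=0$ with $e(0)=tu$, where $t>0$ and $L^{T'}\|tu\|<\rho$. Play rounds $m=0,1,\dots$, each with the current direction $v=\eta/\|\eta\|$. Continue as long as all earlier rounds were successful, $\|e\|$ has stayed below $\rho$, and $\eta\ne0$. Afterwards apply a fixed input.

Let $Y_m$ be the value of $\|\eta\|^p$ at the start of round $m$ if that round is played, and zero otherwise. Then $Y_m\le\rho^p$. Let $\mathcal E_m$ be the event that round $m$ is played and $\|e\|$ reaches $\rho$ by its end. These events are disjoint, and $\mathcal E_0$ is empty. From \eqref{three} and \eqref{approx},
\[
\E Y_{m+1}\ge2\,\E Y_m-(L^{T'}\rho)^p\,\PP(\mathcal E_m).
\]
Divide by $2^{m+1}$ and sum over $m$. Since $Y_m$ is bounded, this gives
\[
t^p\|\pi u\|^p=Y_0\le(L^{T'}\rho)^p\,\PP\Big(\bigcup_{m\ge1}\mathcal E_m\Big).
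\]
On this union, $\|x(0)\|\le R_1$ and $\sup_k\|e(k)\|\ge\rho$. Conditionally on $x(0)$, our input is a strategy for \eqref{sys}. So \eqref{hold} bounds the right side by $Ct^b$, with $C$ independent of $t$. As $t\to0$, this contradicts $p<b$.
\end{proof}

Put $M^*=\sup\{\|M(k)\|:z(k)\in K\}$. Stop at the first time at which $z(k)\in K$ and $\|M(k)\|>t$, truncated at $T$, and let $T\to\infty$. For solutions launched from $K$, Lemma~\ref{bounded} then gives
\begin{equation}\label{weaktype}
\PP\{M^*>t\}\le\Gamma t^{-p},\qquad t>0.
\end{equation}

\begin{lemma}\label{small}
There are closing words of arbitrarily small norm.
\end{lemma}

\begin{proof}
Multiplying on the left by $G(0,\zeta_0)$ makes any word closing. So it suffices to refute the hypothesis that all words have norm at least some $c_0>0$.

We first show that, under this hypothesis, the set of words is bounded. If not, Lemma~\ref{words}(b) gives closing words $W'=G(0,\zeta_0)W_iW$ of arbitrarily large norm. Fix one with $c_2\|W'\|>1$, and consider any solution launched from $K$. Whenever $z(k)\in K$, there is a $\G_k$-measurable index $i'$ with
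\[
\|W'W_{i'}M(k)\|\ge c_2\|W'\|\|M(k)\|.
\]
With conditional probability bounded below, the closing word $W'W_{i'}$ is $1$-realized next. Since $M(k)$ is itself a word, this implies $M^*\ge(c_2\|W'\|-1)c_0$. By \eqref{hit}, the set $K$ is visited infinitely often, so the attempt can be repeated on disjoint time intervals until it succeeds. The lower bound on $M^*$ thus holds almost surely. For large $\|W'\|$ this contradicts \eqref{weaktype}.

The closure $\mathcal S$ of the set of words is therefore a compact semigroup that does not contain zero. Take $A\in\mathcal S$ of least rank, and let $H\ne\{0\}$ be its image. For $W\in\mathcal S$, the operator $AWA\in\mathcal S$ has image inside $H$ and rank at least $\dim H$. Hence $AW$ maps $H$ bijectively onto $H$. By compactness, $\|(AW|_H)^{-1}\|\le C_1$ for all $W\in\mathcal S$.

Let $\iota:Q\to X_j$ be a linear right inverse of $\pi$, and let $g_0^k$ be the $k$-th iterate of $g(\cdot,\zeta_0)$. Define $F_k:H\to H$ by
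\[
F_k(h)=A\pi\big(g_0^k(\iota h)-g_0^k(0)\big).
\]
At every point, the derivative of $F_k$ equals $AW|_H$ for some word $W$. Hadamard's theorem gives $\|F_k(h)\|\ge\|h\|/C_1$ for all $k$ and $h$. On the other hand, $\|g_0^k(x)\|\le a^k\|x\|+c/(1-a)$. Letting $k\to\infty$ yields $\|h\|\le2cC_1\|A\|/(1-a)$ for every $h\in H$, which is impossible.
\end{proof}

\begin{lemma}\label{block}
For $0<q<b$ there are $C$ and $\theta<1$ such that, for all $z$, $k$, and strategies,
\[
\E_z[\Phi(z(k))\|M(k)\|^q]\le C\theta^k\Phi(z).
\]
\end{lemma}

\begin{proof}
Fix $p\in(q,b)$. By \eqref{weaktype}, $\E_z(M^*)^q\le C_2$ for all $z\in K$ and all strategies. With suprema over $z\in K$ and strategies, put
\[
\epsilon_k=\sup\E_z[\|M(k)\|^q\one_K(z(k))],\qquad d_k=\sup\E_z[\Phi(z(k))\|M(k)\|^q].
\]
We claim that $\epsilon_k\to0$. Given $\varepsilon>0$, Lemma~\ref{small} provides a closing word $W$, of length $\ell$, with $\|W\|\le\varepsilon/2$. Let $\tau_1=0$, and let $\tau_{m+1}$ be the first time $k\ge\tau_m+\ell$ with $z(k)\in K$. Let $\sigma=\tau_m+\ell$ for the first $m$ such that $W$ is $(\varepsilon/2)$-realized from time $\tau_m$.

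Each attempt succeeds with conditional probability bounded below. The gaps $\tau_{m+1}-\tau_m$ have uniformly bounded means, by \eqref{drift} and \eqref{hit}. Hence $\PP\{\sigma>k\}\to0$ uniformly. Moreover, $z(\sigma)\in K$ and $\|M(\sigma)\|\le\varepsilon M^*$. Condition at $\sigma$ on $\{\sigma\le k\}$, and use H\"older's inequality on the complement:
\[
\E_z[\|M(k)\|^q\one_K(z(k))]\le C_2^2\varepsilon^q+\Gamma^{q/p}\,\PP\{\sigma>k\}^{1-q/p}.
\]
This proves the claim.

By \eqref{drift}, $d_{k+1}\le L^q(\lambda d_k+C\epsilon_k)$. Since $\lambda L^q<1$, it follows that $d_k\to0$. Apply Lemma~\ref{restart} to the process $(z,M)$, with an arbitrary initial operator, and to $D=\Phi(z)\|M\|^q$. Outside $K$ use the horizon one, which gives the factor $\lambda L^q$. Inside $K$ use a horizon $m$ with $d_m\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) In a basis adapted to the chain $(X_j)$, all Jacobians are block triangular. Expanding the product writes $\J(k)$ as a sum of at most $C(k+1)^n$ terms. Each term consists of at most $n$ runs of factors from a single diagonal block, separated by single bounded off-diagonal factors. Condition successively at the ends of the runs, using Lemma~\ref{block} on each run and \eqref{drift} on each separating step. This bounds the mean of $\Phi(z(k))$ times the $p$-th power of the norm of the term by $C\theta^k\Phi(z)$. Summing the terms costs a polynomial factor in $k$, which is absorbed by increasing $\theta$. Thus
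\[
\E_z[\Phi(z(k))\|\J(k)\|^p]\le C\theta^k\Phi(z).
\]
A solution starting at $x(0)$ is, after one step, launched from $z(1)$, and $\Phi(z(1))\le C\Phi(x(0))$. Also $\Phi(x(k))\le\Phi(z(k))\Phi(\varsigma(k-1))$, where $\varsigma(k-1)$ is independent of $(z(k),\J(k))$. This proves \eqref{lin}.

(ii) Fix the input process. Let $\J_t$ be the Jacobian product along the solution from $x(0)+te(0)$. Then $e(k)=\int_0^1\J_t(k)e(0)\,dt$. Since $b>1$, part (i) applies with $p=1$. So $\E\|e(k)\|\to0$, uniformly over strategies and bounded initial states.

(iii) We apply Lemma~\ref{restart} to $D=\Phi(x)\|e\|^p$. For $x(0)\notin K$, the horizon one gives the factor $\lambda L^p<1$. Let $x(0)\in K$, and put
\[
\Xi_k=\max_{y\in K}\|y\|+\sum_{j<k}a^{k-1-j}(c_1+\|\varsigma(j)\|).
\]
These variables do not depend on the strategy, and each of their moments is bounded in $k$. By \eqref{path}, applied to both solutions,
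\begin{equation}\label{dom}
\|x(k)\|\le\Xi_k,\qquad\|e(k)\|\le a^k\|e(0)\|+2\Xi_k.
\end{equation}
Since $\Phi\ge1$, it suffices to find a horizon $m$ with $\E D(m)\le\|e(0)\|^p/2$ in each of three ranges.

\emph{Small differences.} By (i), choose $m_1$ with $\E[\Phi(x(m_1))\|\J(m_1)\|^p]\le1/4$ for all $x(0)\in K$ and all strategies. When the noise values lie in a bounded set, the ratio $\|e(m_1)-\J(m_1)e(0)\|/\|e(0)\|$ tends to zero uniformly as $e(0)\to0$, because $J$ is uniformly continuous on compact sets. Also $D(m_1)/\|e(0)\|^p\le L^{pm_1}(1+\Xi_{m_1})^r$, which is integrable. So $m_1$ works for $\|e(0)\|\le\rho$, with some $\rho>0$.

\emph{Large differences.} By \eqref{dom}, $\E D(k)\le C(a^{kp}\|e(0)\|^p+1)$. So some $m_2$ works for $\|e(0)\|\ge R$, with $R$ large.

\emph{Intermediate differences.} For $\rho\le\|e(0)\|\le R$, the variables $D(k)$ are bounded in $L^2$ by \eqref{dom}. They tend to zero uniformly in probability, by \eqref{dom} and attractivity. So $\E D(m_3)\le\rho^p/2$ for some $m_3$.

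(iv) Put $S_0(x,x')=\Phi(x)\|x-x'\|^p$ and
\[
S_{k+1}(x,x')=\max_{\nu\in U}\E\,S_k\big(g(x,\zeta)+\nu+\varsigma,\ g(x',\zeta)+\nu+\varsigma\big).
\]
These functions are continuous by dominated convergence. Dynamic programming and \eqref{exp} give $S_k\le C\theta^kS_0$. Choose $\kappa_0\in(\theta,1)$ and $m\ge1$ with $C\theta^m\le\kappa_0^m$, and let $S=\sum_{k<m}\kappa_0^{-k}S_k$. Then \eqref{S1} holds. For equal inputs, the next value of $S$ has mean at most
\[
\sum_{k<m}\kappa_0^{-k}S_{k+1}=\kappa_0\big(S-S_0+\kappa_0^{-m}S_m\big)\le\kappa_0S.
\]
For every $\varepsilon>0$ one has $(s+t)^p\le(1+\varepsilon)s^p+C_\varepsilon t^p$, and $\varepsilon=0$ is allowed when $p\le1$. Induction on $k$, using the Lipschitz bound on $g$ and the drift inequality, gives
\[
S_k(x,x'+d)\le(1+\varepsilon)S_k(x,x')+C_{\varepsilon,k}\Phi(x)\|d\|^p.
\]
The same inequality follows for $S$. This proves \eqref{S3}. It also proves \eqref{S2}, with $\kappa=(1+\varepsilon)\kappa_0<1$ for small $\varepsilon$.
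\end{proof}

\begin{proof}[Proof of Theorem~\ref{net}]
Since $\mathcal T$ is finite, we may use common values of $a,c_1,L,r,\lambda,\kappa$. Let $S_i$ now denote the function of Theorem~\ref{main}(iv) for subsystem $i$. Put $\gamma=\max_i\sum_j\gamma_{ij}^p$. Fix $a_1>a$ with $a_1^r<\lambda$, and assume $\gamma\le a_1-a$. In particular $\gamma<1$, so $\sum_j\gamma_{ij}\le\gamma$. A superscript $+$ denotes the value at time $k+1$, and $\E_k$ denotes conditioning on the past at time $k$. With $e_i=\hat x_i-x_i$ and $\Psi=\Phi^2$, define
\[
\mathsf A_k=\max_i\E\,S_i(x_i(k),\hat x_i(k)),\qquad\mathsf B_k=\max_{i,l}\E\big[\Psi(x_l(k))\|e_i(k)\|^p\big].
\]
Both dominate every $\E\|e_i(k)\|^p$. The maxima are taken outside the expectations.

\emph{Rounding errors.} Let $y_i$ be the argument of $\Pi_i$ in \eqref{abs}, and put $\Delta_i=\Pi_i(y_i)-y_i$. Then $\|\Pi_i(y_i)\|\le\|y_i\|+1$ and $\|\Delta_i\|\le\delta(1+\|y_i\|^2)$. Since $a+\gamma\le a_1<1$, Minkowski's inequality bounds each moment of $x_i$, $\hat x_i$, and $y_i$ in terms of $R$, uniformly in $i$, $k$, and $N$. Consequently
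\begin{equation}\label{round}
\E[\Psi(x_l^+)\|\Delta_i\|^p]\le C_R\delta^p.
\end{equation}

\emph{Recursion for $\mathsf B$.} There is a deterministic probability vector $(\omega_{lj})_j$ with
\[
\|x_l^+\|\le a_1\sum_j\omega_{lj}\|x_j\|+c_1+\|\varsigma_l\|.
\]
The argument for \eqref{drift}, followed by Jensen's inequality, gives
\begin{equation}\label{psi}
\E_k\Psi(x_l^+)\le\lambda\sum_j\omega_{lj}\Psi(x_j)+C.
\end{equation}
Since $p\le1$, we also have $\|e_i^+\|^p\le L^p\|e_i\|^p+\sum_j\gamma_{ij}^p\|e_j\|^p+\|\Delta_i\|^p$. Therefore
\begin{equation}\label{recB}
\mathsf B_{k+1}\le(L^p+\gamma)(\lambda\mathsf B_k+C\mathsf A_k)+C_R\delta^p.
\end{equation}

\emph{Recursion for $\mathsf A$.} Put $z=g_i(x_i,\zeta_i)+\nu_i$, $z'=g_i(\hat x_i,\zeta_i)+\nu_i$, and $d=w_i(x)$. By \eqref{S3},
\[
S_i(x_i^+,\hat x_i^+)\le S_i(z+d+\varsigma_i,\ z'+d+\varsigma_i)+C\Phi(x_i^+)\Big(\sum_j\gamma_{ij}^p\|e_j\|^p+\|\Delta_i\|^p\Big).
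\]
By \eqref{round} and \eqref{psi}, the last term has mean at most $C\gamma\mathsf B_k+C_R\delta^p$.

In the first term, $\nu_i+d$ need not belong to $U_i$, so we move the shift $d$ into the density $f_i$ of $\varsigma_i$. Inequalities \eqref{S1} and \eqref{S2} give
\[
\E_k\,S_i(z+d+\varsigma_i,\ z'+d+\varsigma_i)\le\kappa S_i(x_i,\hat x_i)+C\Phi(x_i)\|e_i\|^p\,\varpi(d),
\]
where $\varpi(d)=\int\Phi(s)|f_i(s-d)-f_i(s)|\,ds$. We have $\varpi(d)\le C\Phi(d)$, and Scheff\'e's lemma shows that $\varpi(d)\to0$ as $d\to0$. Hence, for every $\varepsilon>0$,
\[
\varpi(d)\le\varepsilon+C_\varepsilon\|d\|^r\le\varepsilon+C_\varepsilon\sum_j\gamma_{ij}\Phi(x_j).
\]
The second step uses $w_i(0)=0$ and Jensen's inequality. Since $2\Phi(x_i)\Phi(x_j)\le\Psi(x_i)+\Psi(x_j)$, we conclude that
\begin{equation}\label{recA}
\mathsf A_{k+1}\le\kappa\mathsf A_k+(C\varepsilon+C_\varepsilon\gamma)\mathsf B_k+C_R\delta^p.
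\end{equation}

\emph{Conclusion.} The coefficient matrix of \eqref{recA} and \eqref{recB} is
\[
\begin{bmatrix}\kappa&C\varepsilon+C_\varepsilon\gamma\\ C(L^p+\gamma)&\lambda(L^p+\gamma)\end{bmatrix}.
\]
It is nonnegative, nondecreasing in $\gamma$, and independent of $N$ and $R$. We have $\kappa<1$ and $\lambda L^p<1$. Choosing first $\varepsilon$ and then $\gamma_*$ small therefore makes its spectral radius less than one at $\gamma=\gamma_*$. Finally, $\mathsf A_0,\mathsf B_0\le C_R\max_j\|e_j(0)\|^p$, and iterating the two recursions gives \eqref{neterr}.
\end{proof}

\end{document}
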